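# Complete Robustness Certification for Smoothed Sensing and Logical Reasoning via Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies arbitrary black-box models with a number of forward passes that does not depend on the input dimension $d$. Its certificates are incomplete: the true robust radius can be arbitrarily larger than the certified one. More is lost when separately certified sensors feed a reasoning component such as a Markov logic network (MLN). We show that both losses can be removed with no dependence on $d$.

Consider $n$ arbitrary Gaussian-smoothed sensors and $\ell_2$ perturbations of up to $r$ noise standard deviations. We prove that a random model in $O(r^2(r^2+\log n)/\varepsilon^2)$ dimensions reproduces, within $\varepsilon$, the set of sensor outputs that an adversary can reach. This yields a non-adaptive algorithm that computes the worst-case output of any Lipschitz reasoning component to any fixed accuracy. It uses $e^{r^2/2+O(r)}\log(2n)$ forward passes and $(2n)^{O(r^2)}$ inference calls. The exponent $r^2/2$ is optimal for every sound black-box certifier, complete or not, and the exponent of $n$ is optimal up to a constant factor. In particular, $Q$ forward passes certify every smoothed classifier up to the smaller of its true radius at a fixed margin and $\sqrt{2\ln Q}-O(1)$. In high dimension no method passes $\sqrt{2\ln Q}+O(1)$.

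## 1 Introduction

Gaussian randomized smoothing [2, 17] turns any classifier into one with provable $\ell_2$ robustness. Its Neyman–Pearson certificate uses only the smoothed prediction at the input. It therefore describes the least robust classifier with that prediction, which may be far less robust than the classifier at hand.

To enlarge the certified radius, Yang et al. [22] connect smoothed sensors to a reasoning component that encodes domain knowledge. They prove that certifying this component is at least as hard as inference. Given an inference oracle, they enclose each sensor in an interval and bound the MLN on the product of the intervals. This gives up information three times. The intervals are loose, their product ignores that one perturbation must move all sensors together, and the bound on the product is a relaxation.

Even the first loss has been hard to remove. Certificates that use derivatives or a second noise distribution [13, 14, 16] are tighter but remain incomplete. Ettedgui et al. [7] approximate the exact certificate with a number of noise distributions exponential in $d$. In this paper we remove all three losses, up to any prescribed additive error. We address three questions.

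*1. What must a certificate cost?* (Section 3) Elementary arguments show that certifying radius $r$ takes $e^{r^2/2-O(r)}$ forward passes in high dimension, for any classifier and any choice of queries. Certifying a pipeline to accuracy $\varepsilon$ can take $n^{\Omega(r^2/\varepsilon^2)}$ inference calls.

*2. How many dimensions does the adversary really have?* (Section 4.1) Our central theorem shows that $O(r^2(r^2+\log n)/\varepsilon^2)$ dimensions suffice. The reduction is oblivious to the sensors, assumes only that they are bounded, and loses nothing in the radius.

*3. Is complete certification possible at this cost?* (Section 4.2) It is. Our main result, Theorem 5, attains both exponents. To leading order in the exponent, a complete certificate needs no more forward passes than the Neyman–Pearson certificate. For fixed radius, accuracy and Lipschitz constant, its running time is linear in $d$ and polynomial in $n$.

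Section 2 fixes the setting, Section 5 gives consequences, and Section 6 discusses related work. Deferred proofs are in the appendices.

## 2 Smoothed Sensing with Logical Reasoning

### 2.1 Pipelines and Complete Certificates

We translate and rescale so that the input to be certified is $0$ and the noise is $\xi\sim\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm, $B_k(\rho)$ for the closed ball of radius $\rho$ in $\mathbb R^k$, and $\Phi$ for the Gaussian distribution function. The letter $C$ denotes absolute constants.

The *sensors* form an arbitrary Borel map $f:\mathbb R^d\to[0,1]^n$. A *forward pass* evaluates $f$ at one point. Put
$$H_tf(y)=\mathbb E f(y+\sqrt t\,\xi),\qquad g=H_1f .$$
Thus $g(\eta)$ lists the smoothed sensor outputs under the perturbation $\eta$. The *reasoning component* is a map $R:[0,1]^n\to[0,1]$ that is $L$-Lipschitz for $\|\cdot\|_\infty$. An *inference call* evaluates $R$ at one point. Running times count real arithmetic operations, elementary function evaluations and Gaussian draws.

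**Definition 1 (Robustness profile).** The profile of the pipeline is
$$V(\rho)=\min_{|\eta|\le\rho}R(g(\eta)).$$
Its radius at margin $\mu$ is $r_\mu=\sup\{\rho\ge0:V(\rho)>\frac12+\mu\}$, where $\sup\emptyset=0$. The true robust radius is $r_0$.

**Definition 2 (Complete certificate).** A function $\hat V$ is an *$(r,\varepsilon)$-complete certificate* if $|\hat V(\rho)-V(\rho)|\le\varepsilon$ for all $\rho\in[0,r]$.

**Example.** A binary smoothed classifier has $n=1$ and $R(p)=p$. For $n$ classes with predicted class $c$, take $R(p)=(1+p_c-\max_{i\ne c}p_i)/2$. In both cases $L=1$.

Throughout, $r\ge1$, and
$$m=r^2+\ln(4n),\qquad N(r,\varepsilon)=\frac1{\Phi(\Phi^{-1}(\varepsilon)-r)} .$$
The Neyman–Pearson bound proves $g\ge1-\varepsilon$ on $B_d(r)$ exactly when $g(0)\ge1-1/N(r,\varepsilon)$. So $N(r,\varepsilon)$ is the order of its Monte Carlo cost. For fixed $\varepsilon$ it equals $e^{r^2/2+O(r)}$.

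### 2.2 Markov Logic Networks as Reasoning Components

In the MLN of [22], a Boolean world has weight
$$\prod_ip_i^{x_i}(1-p_i)^{1-x_i}\exp\Big(\sum_Fw_F\,\mathbf 1[\text{rule }F\text{ holds}]\Big),$$
and $R(p)=\Pr[v=1]$ for an output variable $v$. Differentiation gives
$$\frac{\partial R}{\partial p_i}=\frac{\operatorname{Var}(x_i)}{p_i(1-p_i)}\,I_i,\qquad I_i=\Pr[v=1\mid x_i=1]-\Pr[v=1\mid x_i=0].$$
Suppose the rules containing any one $x_i$ have total absolute weight at most $W$. Then the log-odds of $x_i$ are within $W$ of those of $p_i$, so $\operatorname{Var}(x_i)\le e^Wp_i(1-p_i)$. We may therefore take $L=e^W\sup_p\sum_i|I_i|\le e^Wn$.

## 3 Hardness of Black-Box Certification

### 3.1 Hardness of Certifying the Sensors

The first bound applies to every classifier, and to incomplete certificates as well as complete ones.

**Theorem 1 (Forward passes).** *Let $n=1$, $R(p)=p$, $u\ge-1$, $v>0$ and $\beta=\Phi(-u)-e^{-v^2/2}$. Suppose a randomized adaptive algorithm makes at most $Q$ forward passes and accepts each sensor with $V(r)\le1-\beta$ with probability at most $1/3$. If it accepts some sensor $f$ with probability at least $2/3$, then*
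$$Q\ge\frac13\exp\left(\frac{(r+u)^2\,d}{2(\sqrt{d+r^2}+v)^2}\right).$$

*Proof.* Put $\ell=\sqrt{d+r^2}+v$ and draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $f_\theta$ equal $0$ on the cap $\{y:\langle\theta,y\rangle\ge r+u,\ |y|\le\ell\}$ and equal $f$ elsewhere. By Gaussian concentration, $r\theta+\xi$ lies in the cap with probability at least $\beta$. Hence $f_\theta$ has $V(r)\le1-\beta$.

By Hoeffding's inequality, a fixed point lies in the cap with probability at most $\exp(-(r+u)^2d/(2\ell^2))$. With the same coins, the runs on $f$ and $f_\theta$ agree unless the run on $f$ queries the cap. They must disagree with probability at least $1/3$. A union bound finishes the proof. ∎

Let $d\to\infty$. The choice $u=-1$, $v=2$ gives $\beta>1/2$, so certifying a prediction at radius $r$ requires
$$Q\ge(\tfrac13-o(1))\,e^{(r-1)^2/2}.\tag{1}$$
For $\varepsilon\le1/8$, choose instead $\Phi(-u)=4\varepsilon$, $e^{-v^2/2}=\varepsilon$ and $f\equiv1$. Then an $(r,\varepsilon)$-complete certificate requires
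$$Q=\Omega\Big(N(r,4\varepsilon)\big/\big(r+\sqrt{\ln(1/\varepsilon)}\big)\Big).\tag{2}$$

### 3.2 Hardness of Reasoning and Search

**Theorem 2 (Inference calls).** *Let $\varepsilon\le1/20$, $k=\lfloor r^2/(400\varepsilon^2)\rfloor$ and $n\ge k^2$. There are fixed sensors for which any algorithm that outputs an $(r,\varepsilon)$-complete certificate with probability at least $2/3$, for every $1$-Lipschitz oracle $R$, needs at least $n^{k/2}/3$ inference calls.*

**Theorem 3 (Running time).** *Approximating $V(1)$ within $10^{-3}d^{-8}$ is NP-hard, already for one explicitly given sensor and $R(p)=p$.*

Both proofs are in Appendix A.

## 4 Certifying the Pipeline Completely

### 4.1 Reducing the Dimension of the Sensors

Let $Z$ be a $d\times D$ matrix of independent standard Gaussians, and put $t_1=1-1/(2r^2)$. For $a,b\in\mathbb R^D$ define
$$U(a)=H_{(1-|a|^2/D)_+}f\big(Za/\sqrt D\big),\qquad P(b)=\mathbb E_{a\sim\mathcal N(b,t_1I_D)}U(a).$$
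The map $U$ evaluates $f$ in a random subspace, with fresh noise that restores unit variance. The map $P$ is a smoothed sensing component on $\mathbb R^D$. Let $d_H$ denote Hausdorff distance for $\|\cdot\|_\infty$.

**Theorem 4 (Dimension reduction).** *For all $d,D,n$, all $r\ge1$ and every Borel $f:\mathbb R^d\to[0,1]^n$,*
$$\mathbb E_Z\sup_{0\le\rho\le r}d_H\Big(g(B_d(\rho)),\,P(B_D(\rho))\Big)\le Cr\sqrt{\frac{r^2+\ln(4n)}D}.$$

When $d\gg D$, the range of $Z$ is almost orthogonal to any fixed adversarial direction, and $Zb/\sqrt D$ is much longer than $b$. The theorem says that the excess length is almost invisible to the sensors, even when $b$ is chosen after seeing $Z$.

*Proof sketch.* We show that the set of all gradients of all smoothed sensors on the ball has Gaussian width $O(\sqrt m)$. In the seminorm defined by these gradients, the ellipsoid $ZB_D(\rho)/\sqrt D$ is therefore close to the ball $B_d(\rho)$. An isoperimetric argument converts this into closeness of $U(B_D(\rho))$ and $g(B_d(\rho))$. Finally, $U$ is almost harmonic, so smoothing it in $\mathbb R^D$ barely changes it. The full proof is in Appendix B.

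### 4.2 Certifying the Reasoning Output

One sample in $\mathbb R^D$ can be reweighted to estimate $P$ on the whole ball. The reasoning component is then evaluated on a separated subset of the estimates.

> **Algorithm 1 (one run).** Set $\varepsilon_0=\varepsilon/12$ and $D=\lceil C_0r^2m/\varepsilon_0^2\rceil$, where $C_0$ is a large absolute constant. Set
> $$\Gamma=\tfrac{\varepsilon_0}{\sqrt D}\mathbb Z^D\cap B_D(r),\qquad\Lambda=N(r,\varepsilon_0),\qquad Q=\lceil3\Lambda\varepsilon_0^{-2}\ln(20n|\Gamma|)\rceil .$$
>
> 1. Draw $Z$. For $j\le Q$, draw independent $a_j\sim\mathcal N(0,t_1I_D)$ and $\xi_j\sim\mathcal N(0,I_d)$.
> 2. Query $f$ at $y_j=Za_j/\sqrt D+\sqrt{(1-|a_j|^2/D)_+}\;\xi_j$.
> 3. For $b\in\Gamma$, put $w_b(a)=\exp\big((\langle a,b\rangle-|b|^2/2)/t_1\big)$. Let $\hat P(b)$ be $\frac1Q\sum_jf(y_j)\min\{w_b(a_j),\Lambda\}$, clipped to $[0,1]^n$.
> 4. Scan $\Gamma$ by increasing norm. Keep $b$ if $\|\hat P(b)-\hat P(b')\|_\infty>8\varepsilon_0$ for every $b'$ kept earlier. If more than $4(4n)^{r^2/\varepsilon_0^2}$ points are kept, return the zero function.
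> 5. Return $\hat V(\rho)=\min\{R(\hat P(b)):b\text{ kept},\ |b|\le\rho\}$.

**Theorem 5 (Complete certification).** *Let $r\ge1$ and $\varepsilon,\zeta\in(0,\frac12]$. For all sensors and every $L$-Lipschitz reasoning component, the pointwise median of $O(\log(1/\zeta))$ runs of Algorithm 1 is an $(r,L\varepsilon)$-complete certificate with probability at least $1-\zeta$. Each run uses*

- *$Q=O\big(N(r,\varepsilon/12)\,r^2(r^2+\log n)\,\varepsilon^{-4}\log(r/\varepsilon)\big)$ non-adaptive forward passes;*
- *at most $4(4n)^{144r^2/\varepsilon^2}$ inference calls;*
- *$O(dDQ)+(r/\varepsilon)^{O(D)}$ further operations, where $D=O(r^2(r^2+\log n)/\varepsilon^2)$.*

The proof is in Appendix C. The first bound matches (2) up to a constant rescaling of $\varepsilon$ and a factor polynomial in $r$, $1/\varepsilon$ and $\log n$. The second matches Theorem 2 up to the constant in the exponent. By Theorem 3, the third cannot be made polynomial in $d$ and $1/\varepsilon$ on a randomized Turing machine unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

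## 5 Consequences

### 5.1 Results for a Single Classifier

**Corollary 6 (Optimal radius on every instance).** *Fix $\mu,\zeta\in(0,\frac12)$. There is a constant $c=c(\mu,\zeta)$ with the following property. For every $d$, every budget $Q$ and every binary smoothed classifier, $Q$ forward passes produce a radius $\hat r$ such that, with probability at least $1-\zeta$,*
$$\min\{r_\mu,\ \sqrt{2\ln Q}-c\}\le\hat r\le r_0 .$$

*Proof.* Take $\varepsilon=\mu/2$. For large $c$, Theorem 5 uses at most $e^{(r+c-1)^2/2}$ forward passes in total, for every $r\ge1$. Put $r=\sqrt{2\ln Q}-c+1$. If $r<1$, return $0$. Otherwise return $\sup\{\rho\le r:\hat V(\rho)>\frac12+\varepsilon\}$. ∎

By (1), in high dimension no sound method reliably certifies more than $\min\{r_0,\sqrt{2\ln Q}+O(1)\}$, on any classifier.

Computing the radius is also cheaper than finding an attack. Take $f(y)=\mathbf 1[\langle\theta,y\rangle<1]$ with $\theta$ uniform in $\{\pm d^{-1/2}\}^d$. Its radius is $1$. A fixed $\eta$ with $|\eta|\le2$ is adversarial for at most an $e^{-d/8}$ fraction of the $\theta$. For fixed coins, $Q$ one-bit answers allow at most $2^Q$ outputs, so finding such an $\eta$ takes $\Omega(d)$ queries. Appendix D matches this dependence on $d$, for all convex threat models.

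### 5.2 Results for Reasoning Pipelines

Apply Theorem 5 with accuracy $\varepsilon/\max\{L,1\}$ to the MLNs of Section 2.2. For fixed $r$ and $W$, every such MLN has an $(r,\varepsilon)$-complete certificate from $\mathrm{poly}(n/\varepsilon)$ forward passes. If $\varepsilon$ is fixed and the total influence $\sum_i|I_i|$ is bounded, then $O(\log(2n))$ forward passes and $\mathrm{poly}(n)$ inference calls suffice.

The gain over interval methods is unbounded. Let $f_i(y)=\mathbf 1[y_i>-1]$ and let $R$ average the $n$ sensors. Each sensor can be driven to $1/2$ at radius $1$. So even exact intervals, with exact optimization over their product, certify only radius $1$. However, $V(\rho)\ge\Phi(1)-\rho/\sqrt{2\pi n}$. Thus $V(r)>0.64$ when $n\ge4r^2$, and Algorithm 1 with $\varepsilon=0.05$ certifies radius $r$.

## 6 Related Work

**Certificates for smoothed models.** Mohapatra et al. [16] use gradient information and observe that all derivatives together determine the exact certificate. Levine et al. [13] give second-order certificates and a dimension-free variant. Double sampling [14] is exact if the second noise distribution is supported precisely on the decision region, which a black-box certifier does not know. The approximation in [7] is exponential in $d$. Plain importance sampling on a net in $\mathbb R^d$ would use a number of samples linear in $d$ and a search exponential in $d$. Theorem 1 is in the spirit of the barriers in [11, 21], but concerns query counts.

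**Certificates for pipelines.** CARE [23] and COLEP [10] develop the approach of [22] through variational inference and probabilistic circuits. Manginas et al. [15] study the hardness of exact interval propagation and use relaxations. These certificates are not complete for smoothed pipelines.

**Dimension-free estimation.** The closest earlier algorithm is that of De, Mossel and Neeman [4]. It estimates the best correlation of a function with a class of smooth low-dimensional functions, using a number of queries independent of $d$ and exponential in a power of the inverse accuracy. Since $g(\eta)$ is the correlation of $f$ with a one-dimensional likelihood ratio, a dimension-free estimate for one sensor is implicit in their method. That ratio must be scaled by $e^{-\Theta(r^2)}$, which makes the resulting bound doubly exponential in $r^2$.

Our map $U$ is a variant of the substitution $f(Za/|a|)$ of Ghazi, Kamath and Raghavendra [8], who showed that it preserves correlations of low-degree polynomials. Theorem 4 concerns worst cases instead. Its quadratic analogue is eigenvalue sketching [19]. The proofs also draw on gradient width [5], Ledoux's isoperimetric treatment of Wiener chaos [12], Schechtman's increment argument [18], PAC-Bayesian bounds on suprema [1], and truncated importance weights [3].

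## 7 Conclusions

The worst-case output of a Gaussian-smoothed pipeline can be computed to any accuracy from a dimension-free number of forward passes, with the optimal exponent in the radius. The result is theoretical. The search in Algorithm 1 is exponential in $D$, and we make no claim that it is practical. The dimension-free bound is proved only for $\ell_2$ perturbations, and the best power of $1/\varepsilon$ in the number of forward passes remains open.

## Appendix A. Proofs of the Hardness Results

### Proof of Theorem 2

Take $d=n$ and $f_i(y)=\mathbf 1[y_i>0]$, so that $g_i(\eta)=\Phi(\eta_i)$. For each $k$-subset $S\subseteq[n]$, put $\eta_S=20\varepsilon\mathbf 1_S\in B_d(r)$. Since $\Phi(x)-\frac12\ge0.34x$ on $[0,1]$, the points $g(\eta_S)$ are more than $6\varepsilon$ apart. Define
$$R_S(p)=1-\big(3\varepsilon-\|p-g(\eta_S)\|_\infty\big)_+ .$$
Each $R_S$ is $1$-Lipschitz and has $V(r)=1-3\varepsilon$. The algorithm must therefore distinguish it from $R\equiv1$. The sets $\{R_S\ne1\}$ are disjoint. For uniform $S$, the coupling in the proof of Theorem 1 shows that at least $\binom nk/3\ge n^{k/2}/3$ calls are needed. ∎

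### Proof of Theorem 3

Take a graph on $d\ge2$ vertices with nonempty edge set $E$ and clique number $\omega$. Put $c=e^{-1/(2d^2)}$ and
$$f(y)=\frac12-\frac1{8|E|}\sum_{ij\in E}\big(c-\cos(y_i/d)\big)\big(c-\cos(y_j/d)\big)\in[0,1].$$
Then
$$g(\eta)=\frac12-\frac{c^2}{8|E|}\sum_{ij\in E}\big(1-\cos(\eta_i/d)\big)\big(1-\cos(\eta_j/d)\big).$$
On $B_d(1)$, each summand is $\eta_i^2\eta_j^2/(4d^4)$ times a factor in $[1-1/(6d^2),1]$. The Motzkin–Straus theorem [9] gives $\max_{|\eta|\le1}\sum_{ij\in E}\eta_i^2\eta_j^2=\frac12(1-1/\omega)$. Hence
$$64|E|d^4c^{-2}\big(\tfrac12-V(1)\big)$$
is within $1/(6d^2)$ of $1-1/\omega$. The permitted error in $V(1)$ adds less than $1/(6d^2)$. Distinct values of $1-1/\omega$ differ by more than $1/d^2$, so the approximation determines $\omega$. ∎

## Appendix B. Proof of the Dimension Reduction Theorem

### B.1 Tools

Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$. For Borel $h$ with values in $[0,1]$,
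$$\nabla H_th(y)=t^{-1/2}\,\mathbb E[h(y+\sqrt t\xi)\xi],\qquad\nabla^2H_th(y)=t^{-1}\,\mathbb E[h(y+\sqrt t\xi)(\xi\xi^\top-I)].$$
Replace $h$ by $h-\frac12$, and test against a unit vector or a symmetric matrix of unit Frobenius norm. Cauchy–Schwarz gives
$$|\nabla H_th|\le\frac1{2\sqrt t},\qquad\|\nabla^2H_th\|_F\le\frac1t .\tag{3}$$

Besides Gaussian concentration, we use four published results. The first three are in [20, Theorems 6.2.1, 8.1.6 and 9.1.1].

- **Hanson–Wright.** For standard Gaussian $x$ and $q\ge2$, $\|x^\top Sx-\operatorname{tr}S\|_{L^q}\le C(\sqrt q\|S\|_F+q\|S\|_{\rm op})$.
- **Dudley's bound.** Suppose a continuous process on the unit sphere of $\mathbb R^D$ satisfies $\Pr[|X_\theta-X_{\theta'}|>s]\le2e^{-s^2/(2|\theta-\theta'|^2)}$. Then $\sup_{\theta,\theta'}|X_\theta-X_{\theta'}|\le C\sqrt D$ with probability at least $1-2e^{-D}$.
- **Matrix deviation.** For bounded $K\subset\mathbb R^d$,
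$$\mathbb E\sup_{u\in K}\big||Z^\top u|-\sqrt D|u|\big|\le C\,\mathbb E_{z\sim\gamma}\sup_{u\in K}|\langle z,u\rangle| .$$
- **Complex hypercontractivity** [6]. Let $h=\sum_jh_j$ be the decomposition by Hermite degree. If $q\ge2$, $w\in\mathbb C$, $|w|<1$ and $(q-2)|\operatorname{Im}w|\le\sqrt{q-1}\,(1-|w|^2)$, then $\|\sum_jw^jh_j\|_{L^q(\gamma)}\le\|h\|_{L^q(\gamma)}$.

**Lemma B.1 (Uniform averages).** *Let $G_1,\dots,G_n$ be jointly measurable functions of a random element $\omega$ and a point $y$. Suppose that $\lambda_1>0$, $\lambda_2\ge0$ and*
$$\|G_i(\cdot,y)\|_{L^q}\le\lambda_1\sqrt q+\lambda_2q\qquad\text{for all }i,\ y\text{ and }q\ge2 .$$
*Fix a probability measure $\pi$ and $\kappa\ge0$, and put $M=\kappa+\ln(4n)$. There is a random variable $Y$ with $\mathbb EY\le C(\lambda_1\sqrt M+\lambda_2M)$ such that*
$$\int|G_i(\omega,y)|\,\nu(dy)\le Y(\omega)$$
*for all $i$ and all probability measures $\nu$ with $\mathrm{KL}(\nu\|\pi)\le\kappa$.*

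*Proof.* The function $\psi(q)=e(\lambda_1\sqrt q+\lambda_2q)$ is increasing and concave. Let $T_i(\omega,y)$ be the least $q\ge2$ with $|G_i(\omega,y)|\le\psi(q)$. Markov's inequality gives $\Pr[T_i>q]\le e^{-q}$ for $q\ge2$. Hence $\mathbb Ee^{T_i/2}\le e+e^{-1}\le4$.

Put $S=\ln\sum_i\int e^{T_i/2}d\pi$. By Jensen's inequality, $\mathbb ES\le\ln(4n)$. The variational formula for relative entropy gives $\int T_i\,d\nu\le2(\kappa+S)$. By concavity, $Y=\psi(2\kappa+2S)$ has both required properties. ∎

**Lemma B.2 (Radial derivatives).** *For Borel $h:\mathbb R^d\to[0,1]$, put $O_\alpha h(z)=H_{1-\alpha^2}h(\alpha z)$. For $0\le\alpha<1$, $k\in\{1,2\}$ and $q\ge2$,*
$$\|\partial_\alpha^kO_\alpha h\|_{L^q(\gamma)}\le C\Big(\frac{\sqrt q}{1-\alpha^2}\Big)^k .$$

*Proof.* Mehler's formula gives $O_\alpha h=\sum_j\alpha^jh_j$. For almost every $z$ we have $\sum_jh_j(z)^2<\infty$, so this series is holomorphic in $\alpha$ on the unit disc. On the circle $|w-\alpha|=(1-\alpha)/(2\sqrt q)$ we have $1-|w|^2\ge(1-\alpha)/2$. Since $q-2\le\sqrt{q(q-1)}$, complex hypercontractivity bounds the $L^q$ norm of the series by $1$ on this circle. Apply Cauchy's integral formula and Minkowski's inequality. ∎

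**Lemma B.3 (Random spheres).** *There is an absolute constant $C_1\ge1$ with the following property. If $A\subseteq\mathbb R^d$ is closed and $\gamma(A)\ge\frac12$, then with probability at least $1-3e^{-D}$,*
$$\operatorname{dist}(Z\theta,A)\le C_1\sqrt D\qquad\text{for every unit }\theta\in\mathbb R^D .$$

*Proof.* Put $\phi=\operatorname{dist}(\cdot,A)$. For distinct unit vectors $\theta,\theta'$, the vectors $u=(\theta+\theta')/2$ and $v=(\theta-\theta')/2$ are orthogonal. So $Zu$ and $Zv$ are independent. Given $Zu$, the difference $\phi(Zu+Zv)-\phi(Zu-Zv)$ is an odd, $|\theta-\theta'|$-Lipschitz function of the standard Gaussian $Zv/|v|$. By Gaussian concentration, $X_\theta=\phi(Z\theta)$ satisfies the hypothesis of Dudley's bound.

For a fixed $\theta$, the variable $X_\theta$ has median $0$, so it exceeds $\sqrt{2D}$ with probability at most $e^{-D}$. Combine the two estimates. ∎

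### B.2 Proof of Theorem 4

Put $\mathcal E=r\sqrt{m/D}$. Since $d_H\le1$, we may assume $D\ge8r^2m$. Write
$$\bar Z=Z/\sqrt D,\qquad\alpha_0=r/\sqrt D,\qquad\bar r=C_1r .$$
Let $K$ be the closed convex hull of $\{\pm\nabla g_i(\eta):i\le n,\ |\eta|\le\bar r\}$. Define the seminorm $\|x\|_K=\max_{u\in K}\langle u,x\rangle$. Integrating along a segment gives
$$\|g(\eta)-g(\eta')\|_\infty\le\|\eta-\eta'\|_K\qquad(\eta,\eta'\in B_d(\bar r)).\tag{4}$$

**Step 1: a typical direction has little effect anywhere in the ball.** Put $\nu_\eta=\mathcal N(\eta,\frac12I_d)$. For $|\eta|\le\bar r$ we have $\mathrm{KL}(\nu_\eta\|\nu_0)=|\eta|^2\le\bar r^2$. Also
$$\langle z,\nabla g_i(\eta)\rangle=\int\langle z,\nabla H_{1/2}f_i(y)\rangle\,\nu_\eta(dy).$$
For fixed $y$ and $z\sim\gamma$, the integrand is a centered Gaussian of variance at most $1$, by (3). Lemma B.1 gives
$$\mathbb E\|z\|_K\le C\sqrt m.\tag{5}$$

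Next define
$$J(z)=\sup_{0\le\alpha\le\alpha_0}\ \sup_{|\eta|\le\bar r}\|H_{1-\alpha^2}f(\eta+\alpha z)-g(\eta)\|_\infty .$$
With $h_{i,y}(x)=f_i(y+x/\sqrt2)$, the semigroup property gives
$$H_{1-\alpha^2}f_i(\eta+\alpha z)=\int O_{\sqrt2\alpha}h_{i,y}(z)\,\nu_\eta(dy).$$
At $\alpha=0$ this equals $g_i(\eta)$. Therefore $J(z)\le\sup_{i,\eta}\int G_i(z,y)\,\nu_\eta(dy)$, where
$$G_i(z,y)=\int_0^{\sqrt2\alpha_0}|\partial_\beta O_\beta h_{i,y}(z)|\,d\beta .$$
Since $\sqrt2\alpha_0\le\frac12$, Lemma B.2 gives $\|G_i(\cdot,y)\|_{L^q}\le C\alpha_0\sqrt q$. Lemma B.1 then gives $\mathbb EJ\le C\alpha_0\sqrt m=C\mathcal E$.

By (5) and Markov's inequality, there is an absolute constant $C_2$ such that
$$A=\{z:\ J(z)+\alpha_0\|z\|_K\le C_2\mathcal E\}$$
has $\gamma(A)\ge\frac12$. This set is closed, because $J$ is a supremum of continuous functions. It does not depend on $Z$.

**Step 2: comparing $U$ with $g$.** Suppose the event of Lemma B.3 holds for $A$. Write any $b\in B_D(r)$ as $b=\alpha\sqrt D\,\theta$, with $\theta$ a unit vector and $0\le\alpha\le\alpha_0$. Then $Z\theta=z+x$ with $z\in A$ and $|x|\le C_1\sqrt D$. Put $\eta'=\alpha x$. We have
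$$|\eta'|\le\bar r,\qquad\bar Zb=\eta'+\alpha z,\qquad U(b)=H_{1-\alpha^2}f(\eta'+\alpha z).$$
Since $z\in A$,
$$\|U(b)-g(\eta')\|_\infty+\|\bar Zb-\eta'\|_K\le C_2\mathcal E .$$
Together with (4), this yields
$$\|U(b)-g(\eta)\|_\infty\le\|\bar Zb-\eta\|_K+C_2\mathcal E\qquad(b\in B_D(r),\ \eta\in B_d(r)).\tag{6}$$

**Step 3: matching the radii.** Put $\Theta=\sup_{u\in K}\big||\bar Z^\top u|-|u|\big|$. Matrix deviation and (5) give $\mathbb E[r\Theta]\le C\mathcal E$. Fix $\rho\le r$. By the minimax theorem, for $|b|\le\rho$,
$$\min_{|\eta|\le\rho}\|\bar Zb-\eta\|_K=\max_{u\in K}\big(\langle\bar Z^\top u,b\rangle-\rho|u|\big)\le\rho\Theta .$$
Likewise, for $|\eta|\le\rho$,
$$\min_{|b|\le\rho}\|\eta-\bar Zb\|_K=\max_{u\in K}\big(\langle u,\eta\rangle-\rho|\bar Z^\top u|\big)\le\rho\Theta .$$
Substitute these bounds into (6). The exceptional event in Step 2 contributes at most $3e^{-D}\le3\mathcal E$. Hence
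$$\mathbb E\sup_{\rho\le r}d_H\big(g(B_d(\rho)),U(B_D(\rho))\big)\le C\mathcal E.\tag{7}$$
It remains to prove
$$\mathbb E\sup_{|b|\le r}\|P(b)-U(b)\|_\infty\le C\mathcal E.\tag{8}$$

**Step 4: $U$ is almost harmonic.** The map $U$ is smooth on $\{|a|<\sqrt D\}$. Fix $a=\alpha\sqrt D\,\theta$ with $0\le\alpha<1$ and $\theta$ a unit vector. Extend $\theta$ to an orthonormal basis $\theta,e_1,\dots,e_{D-1}$. The vectors $z=Z\theta$ and $z_j=Ze_j$ are independent standard Gaussians. For small $s$,
$$U_i(a+se_j)=H_{1-\alpha^2-s^2/D}f_i\big(\alpha z+sz_j/\sqrt D\big),\qquad U_i(a+s\theta)=O_{\alpha+s/\sqrt D}f_i(z).$$
Put $S=\nabla^2H_{1-\alpha^2}f_i(\alpha z)$. Differentiate twice at $s=0$ and use $\partial_tH_t=\frac12\Delta H_t$ to obtain
$$\Delta U_i(a)=\frac1D\sum_{j=1}^{D-1}\big(z_j^\top Sz_j-\operatorname{tr}S\big)+\frac1D\,\partial_\alpha^2O_\alpha f_i(z).$$
Given $z$, the sum is a centered Gaussian quadratic form. By (3), its matrix has Frobenius norm at most $\sqrt D/(1-\alpha^2)$ and operator norm at most $1/(1-\alpha^2)$. Hanson–Wright and Lemma B.2 give, with the norm taken over $Z$,
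$$\|\Delta U_i(a)\|_{L^q}\le\frac{C\sqrt q}{(1-\alpha^2)\sqrt D}+\frac{Cq}{(1-\alpha^2)^2D}.\tag{9}$$

**Step 5: smoothing barely changes $U$.** Put $\delta=1/(4r^2)$, so that $t_1=1-2\delta$. Let $X_t$ be Brownian motion in $\mathbb R^D$ started at $b\in B_D(r)$. Let $\tau$ be the first time at which $|X_t|^2\ge D(t+\delta)$.

The martingale $|X_t|^2-|b|^2-Dt$ has variance at most $4r^2+2D$ for $t\le1$. Since $|b|^2\le\delta D/2$, it is at least $\delta D/2$ at time $\tau$. Doob's inequality gives
$$\Pr[\tau\le t_1]\le\frac C{\delta^2D}\le C\mathcal E^2\le C\mathcal E .$$
Fix $Z$, and recall that $P(b)=\mathbb EU(X_{t_1})$. Apply Itô's formula up to time $\min\{\tau,t_1\}$, during which $|X_t|^2\le D(1-\delta)$. As $U_i\in[0,1]$, we obtain
$$|P_i(b)-U_i(b)|\le C\mathcal E+\frac12\int_0^{t_1}\!\!\int|G_{i,t}(Z,a)|\;\mathcal N(b,tI_D)(da)\,dt,\tag{10}$$
where $G_{i,t}(Z,a)=\Delta U_i(a)$ if $|a|^2<D(t+\delta)$, and $G_{i,t}(Z,a)=0$ otherwise.

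If $|a|^2<D(t+\delta)$ and $t\le t_1$, then $1-|a|^2/D\ge(1-t)/2$. By (9), the functions $G_{i,t}$ satisfy the hypothesis of Lemma B.1 with
$$\lambda_1=\frac C{(1-t)\sqrt D},\qquad\lambda_2=\frac C{(1-t)^2D}.$$
Use the reference measure $\pi_t=\mathcal N(0,(t+r^2/D)I_D)$. For every $|b|\le r$,
$$\mathrm{KL}\big(\mathcal N(b,tI_D)\,\|\,\pi_t\big)=\frac D2\ln\Big(1+\frac{r^2}{Dt}\Big)+\frac{|b|^2-r^2}{2(t+r^2/D)}\le\kappa_t:=\frac D2\ln\Big(1+\frac{r^2}{Dt}\Big).$$
Since $\ln(1+x)\le\min\{x,\sqrt x\}$, the number $M_t=\kappa_t+\ln(4n)$ satisfies
$$M_t\le m/t\qquad\text{and}\qquad M_t\le r\sqrt{D/t}+m .$$
Apply Lemma B.1 for each $t$. The expected supremum over $i$ and $b$ of the double integral in (10) is at most
$$C\int_0^{t_1}\frac{\sqrt{M_t}}{(1-t)\sqrt D}\,dt+C\int_0^{t_1}\frac{M_t}{(1-t)^2D}\,dt .$$
By the first bound on $M_t$, the first term is at most $C\sqrt{m/D}\,(1+\ln(1/\delta))\le C\mathcal E$. For the second term, use the second bound on $(0,\frac12]$ and the first on $[\frac12,t_1]$. This gives at most
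$$C\Big(\frac r{\sqrt D}+\frac mD+\frac m{\delta D}\Big)\le C\mathcal E .$$
This proves (8). The theorem follows from (7) and (8). ∎

## Appendix C. Analysis of Algorithm 1

We first record a change of measure. Let $|\eta|\le r$ and $s>0$. The density of $\mathcal N(\eta,sI)$ with respect to $\mathcal N(0,sI)$ has second moment $e^{|\eta|^2/s}$. By Cauchy–Schwarz, for every Borel set $E$,
$$\mathcal N(\eta,sI)(E)\ge\tfrac12\quad\Longrightarrow\quad\mathcal N(0,sI)(E)\ge\tfrac14e^{-r^2/s}.\tag{11}$$

**Lemma C.1 (Packing).** *Let $0<\varepsilon_0\le\frac12$. A subset of $g(B_d(r))$ with all pairwise $\ell_\infty$ distances greater than $2\varepsilon_0$ has at most $4(4n)^{r^2/\varepsilon_0^2}$ points.*

*Proof.* Put $s=\varepsilon_0^2/\ln(4n)$. To each point $g(\eta)$ of the subset assign the set
$$E_\eta=\{y:\|H_{1-s}f(y)-g(\eta)\|_\infty\le\varepsilon_0\}.$$
These sets are disjoint. The function $\xi\mapsto H_{1-s}f_i(\eta+\sqrt s\xi)$ has mean $g_i(\eta)$ and is $\sqrt{s/2}$-Lipschitz by (3). Gaussian concentration and a union bound give
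$$\mathcal N(\eta,sI)(E_\eta)\ge1-2ne^{-\varepsilon_0^2/s}=\tfrac12 .$$
Apply (11) and sum over the disjoint sets. ∎

### Proof of Theorem 5

**The reduction and the grid.** For large $C_0$, Theorem 4 and Markov's inequality show that with probability at least $0.9$,
$$\sup_{\rho\le r}d_H\big(g(B_d(\rho)),P(B_D(\rho))\big)\le\varepsilon_0.\tag{12}$$
Rounding coordinates toward zero sends each point of $B_D(r)$ to a point of $\Gamma$ within distance $\varepsilon_0$, without increasing its norm. Comparing volumes gives $|\Gamma|\le(5r/\varepsilon_0)^D$. Each $P_i$ is $1$-Lipschitz, by (3) in dimension $D$.

**The estimates.** Fix $Z$ and $b\in\Gamma$. Then $\mathbb E[f(y_j)w_b(a_j)]=P(b)$. Under $a\sim\mathcal N(b,t_1I)$, the variable $\ln w_b(a)$ is Gaussian with mean $\beta^2/2$ and variance $\beta^2=|b|^2/t_1\le r^2+1$. Put $u=-\Phi^{-1}(\varepsilon_0)>0$. Since $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$,
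$$\ln\Lambda\ge\ln2+\frac{(r+u)^2}2\ge\frac{r^2+1}2+\Big(r+\frac12\Big)u\ge\frac{\beta^2}2+\beta u .$$
Truncation therefore changes each coordinate of the mean by at most
$$\Pr_{a\sim\mathcal N(b,t_1I)}[w_b(a)>\Lambda]\le\varepsilon_0 .$$

In each coordinate, the truncated summands are independent, lie in $[0,\Lambda]$ and have mean at most $1$. Their variance is thus at most $\Lambda$. By Bernstein's inequality, their average deviates from its mean by more than $\varepsilon_0$ with probability at most $2e^{-Q\varepsilon_0^2/(3\Lambda)}$. Clipping cannot increase the distance to $P(b)$. By a union bound, with probability at least $0.9$,
$$\|\hat P(b)-P(b)\|_\infty\le2\varepsilon_0\qquad\text{for all }b\in\Gamma.\tag{13}$$

**Correctness.** Assume (12) and (13). Each $\hat P(b)$ is within $3\varepsilon_0$ of some $g(\eta_b)$ with $|\eta_b|\le|b|$. For kept points, these vectors $g(\eta_b)$ are more than $2\varepsilon_0$ apart. By Lemma C.1, the limit in step 4 is not exceeded. The same approximation gives $\hat V(\rho)\ge V(\rho)-3L\varepsilon_0$.

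Conversely, let $|\eta|\le\rho\le r$. By (12), rounding and (13), the vector $g(\eta)$ is within $4\varepsilon_0$ of $\hat P(b)$ for some $b\in\Gamma$ with $|b|\le\rho$. By the order of the scan, $\hat P(b)$ is within $8\varepsilon_0$ of $\hat P(b')$ for some kept $b'$ with $|b'|\le|b|$. Hence
$$\hat V(\rho)\le V(\rho)+12L\varepsilon_0=V(\rho)+L\varepsilon .$$

One run is thus correct for all $\rho\le r$ with probability at least $0.8$. A majority of $O(\log(1/\zeta))$ independent runs is correct with probability at least $1-\zeta$, and then so is the pointwise median.

**Cost.** The bound on $Q$ follows from the bound on $|\Gamma|$. There is one inference call per kept point. Forming the queries takes $O(dDQ)$ operations. The remaining work is polynomial in $|\Gamma|$, $Q$, $D$ and $n$, each of which is at most $(r/\varepsilon)^{O(D)}$. ∎

## Appendix D. Other Threat Models

With a number of forward passes linear in $d$, one can handle every convex threat model and also exhibit a nearly worst perturbation. This covers every $\ell_p$ ball contained in $B_d(r)$, for $1\le p\le\infty$.

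**Theorem 7 (Convex threat models).** *Let $0<\varepsilon\le\frac12$. Let $T\subseteq B_d(r)$ be a nonempty closed convex set, given by its Euclidean projection $\Pi$. With probability at least $2/3$, one can find $\hat\eta\in T$ with*
$$R(g(\hat\eta))\le\min_{\eta\in T}R(g(\eta))+L\varepsilon,$$
*together with an estimate of $R(g(\hat\eta))$ within $L\varepsilon/8$. This takes $(d+\log n)\,e^{O(r^6/\varepsilon^4)}$ forward passes and $d\,(2n)^{O(r^6/\varepsilon^4)}$ operations, projections and inference calls.*

*Proof.* Let $\eta^\circ$ minimize $R\circ g$ on $T$. Put $\lambda=\varepsilon/r^2$, and let $\eta^*$ minimize
$$\|g(\eta)-g(\eta^\circ)\|_\infty+\lambda|\eta|^2/2$$
on $T$. Then $\|g(\eta^*)-g(\eta^\circ)\|_\infty\le\varepsilon/2$. The objective is a maximum of $2n$ smooth functions. Its first-order condition gives $u\in\operatorname{conv}\{\pm\nabla g_i(\eta^*)\}$ with $\langle u+\lambda\eta^*,\eta-\eta^*\rangle\ge0$ for all $\eta\in T$. Equivalently, $\eta^*=\Pi(-u/\lambda)$.

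Put $\kappa=\lambda\varepsilon/20$, $s=\kappa^2$ and $k=\lceil\kappa^{-2}\rceil$. Sample $k$ terms from the convex combination defining $u$. By (3), the mean squared error of their average is at most $1/(4k)$. So some average $h$ of $k$ functions $\pm f_i$ satisfies $|\nabla H_1h(\eta^*)-u|\le\kappa$.

For $y\sim\mathcal N(\eta^*,sI)$, the vector $\nabla H_{1-s}h(y)$ has mean $\nabla H_1h(\eta^*)$. Its total variance is at most $4s$, by (3) and the Gaussian Poincaré inequality. It is therefore within $4\kappa$ of $u$ with probability at least $\frac12$. By (11), among $O(e^{r^2/s})$ draws from $\mathcal N(0,sI)$, one has this property with probability at least $0.9$.

At each drawn point, estimate the gradients $\nabla H_{1-s}f_i$ by the formula in Appendix B.1, using $\lceil20d/\kappa^2\rceil$ forward passes. For the particular $h$, a single sample has second moment at most $2d$. At the first good point, the estimate is thus within $\kappa$ of its mean with probability at least $0.9$.

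List $\Pi(-\hat u/\lambda)$ for every drawn point and each of the $(2n)^k$ signed averages $\hat u$ of its estimated gradients. Since $\Pi$ is $1$-Lipschitz, some listed point is within $5\kappa/\lambda=\varepsilon/4$ of $\eta^*$. By (3), its value exceeds the minimum by at most $5L\varepsilon/8$.

Finally, estimate $g$ within $\varepsilon/8$ at all listed points by the truncated importance sampling of Appendix C, now in $\mathbb R^d$ with unit variance. For a list of length $\ell$, this succeeds with probability at least $0.9$ using $O(N(r,\varepsilon/16)\,\varepsilon^{-2}\log(2n\ell))$ forward passes. Return the point with the smallest estimated value of $R$. This choice adds at most $L\varepsilon/4$ to the error, and the total failure probability is at most $0.3$. The cost bounds follow from $r^2/s=O(r^6/\varepsilon^4)$ and $k=O(r^4/\varepsilon^4)$. ∎
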